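# Local Search for Column Subset Selection with Exactly k Columns in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Column Subset Selection (CSS) problem asks for $k$ columns of an $n\times d$ matrix whose span approximates the whole matrix. For the entrywise $\ell_p$ error, some $k$ columns come within a factor $(k+1)^{\max\{1/p,1-1/p\}}$ of the best rank-$k$ approximation, and this factor is optimal for $p\ge2$. For $p\neq2$, the known algorithm attaining it enumerates all $\binom dk$ subsets. We attain the same factor, up to an absolute constant, in randomized polynomial time, with exactly $k$ columns and for every $p\in[1,\infty]$. For $p\le2$ the running time is nearly linear in $nd$. More generally, we obtain an $O(k)$-approximation when each column's error is measured in an arbitrary norm given by an oracle, and these errors are combined in any $\ell_q$ norm.

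Descent on the residual error has no such guarantee: even in the Frobenius norm, its locality gap is unbounded for every swap size below $k$. Our algorithms instead combine convex relaxations with randomized swaps guided by volume. The analysis rests on a bilinear inequality for volumes and does not require the swap process to mix.

## 1 Introduction

Representing a matrix by a few of its own columns gives a low-rank approximation that is easy to interpret. The appropriate error measure depends on the data. The $\ell_1$ error tolerates outliers, the $\ell_\infty$ error controls every entry, and in model reduction the columns are functions carrying a norm of their own. The following definition covers all these cases.

**Definition 1.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ and let $q\in[1,\infty]$. For a matrix $E$ with $n$ rows, put $\|E\|_{(q)}=(\sum_j\|E_{:j}\|^q)^{1/q}$, with the maximum when $q=\infty$. Given $A\in\mathbb R^{n\times d}$ and $1\le k<d$, the CSS problem asks for a set $S$ of $k$ column indices and a matrix $Y$ minimizing $\|A-A_SY\|_{(q)}$. Approximation ratios are measured against*
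$$\mathrm{OPT}=\min_{\operatorname{rank}X\le k}\|A-X\|_{(q)}.$$

The entrywise $\ell_p$ error is the case $\|\cdot\|=\|\cdot\|_p$, $q=p$. Our ratios refer to norms, so the familiar factor $k+1$ for the squared Frobenius error [2] becomes $\sqrt{k+1}$.

For the Frobenius norm, Zou, Huang, Xu, Wang and Feng [1] proposed a linear-time local search with exactly $k$ columns. It samples a column according to its residual and swaps it in if the error decreases. They asked for multi-swap versions. In that norm the optimal factor is already available through volume sampling [3].

Outside the Frobenius norm there is a real algorithmic gap. Chierichetti et al. [5] showed that $k$ columns give ratio $k+1$ for every entrywise $\ell_p$ error. Dan et al. [6] improved this to
$$c_{p,k}=(k+1)^{\max\{1/p,\,1-1/p\}},$$
and proved a matching lower bound for $p\ge2$ and infinitely many $k$. Both proofs choose columns using the unknown optimal rank-$k$ matrix, so both algorithms are exhaustive searches. Their polynomial-time successors use more columns or have larger ratios. We show that local search closes this gap, provided that it is not guided by the residual error itself.

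### 1.1 Our Contribution

Our main result is Theorem 3.9. It has the following consequences.

- For every $p\in[1,\infty]$, we select exactly $k$ columns with entrywise $\ell_p$ ratio $O(c_{p,k})$ in polynomial time. The constant does not depend on $p$, $n$ or $d$. For $p\ge2$ the ratio is optimal up to this constant. The same upper bound holds for $\ell_p$ subspace approximation, where the column norm is Euclidean and $q=p$.
- For every norm and every $q$, we obtain ratio $O(k)$. With $q=\infty$, this selects $k$ points from a finite subset of any normed space whose span has error $O(k)$ times the Kolmogorov $k$-width of the subset.
- For $q\le2$, the running time is $nd\cdot\mathrm{poly}(k)$ up to logarithmic factors.

We also show that swapping fewer than $k$ columns at a time to decrease the error has an unbounded locality gap (Proposition 3.1).

**Table 1:** Results for the entrywise $\ell_p$ error. Constant factors in the ratios are omitted.

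| Reference | Range of $p$ | Output | Ratio | Running time |
|---|---|---|---|---|
| [5] | $[1,\infty]$ | $k$ columns | $k$ | $d^k\,\mathrm{poly}(nd)$ |
| [6] | $[1,\infty]$ | $k$ columns | $c_{p,k}$ | $d^k\,\mathrm{poly}(nd)$ |
| [8] | $[1,2)$ | $\tilde O(k)\log d$ columns | $\tilde O(k^{1/p-1/2})$ | polynomial |
| [9] | $(2,\infty]$ | $O(k\log d)$ columns | $k^{1/2-1/p}$ | polynomial |
| [6] | $[1,\infty]$ | rank-$k$ matrix | $c_{p,k}^3k\log d$ | polynomial if $k=O(\frac{\log n}{\log\log n})$ |
| [8] | $p=1$ | rank-$k$ matrix | $\mathrm{poly}(k)$ | polynomial |
| This paper | $[1,2]$ | $k$ columns | $c_{p,k}$ | nearly linear in $nd$ |
| This paper | $[2,\infty]$ | $k$ columns | $c_{p,k}$ (optimal) | polynomial |

### 1.2 Related Work

For the Frobenius norm, see [2, 3] and the fast pivoting method of [4]; we claim no improvement in that case. Song, Woodruff and Zhong [7] gave a $\mathrm{poly}(k)\log d$ ratio for $\ell_1$ low-rank approximation. Approximation schemes for fixed $k$, whose output need not be a column subset, are studied in [10, 11]. Adaptive sampling for $\ell_p$ subspace approximation was analyzed in [12].

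Several of our ingredients come from earlier work.

- Interpolating bounds on wedge products is the idea of Dan et al. [6]. We extend their inequality from a subspace to a fractional relaxation of a subspace.
- Swap walks for the $q$-th power of the volume mix rapidly when $q\le2$ [13]. For larger $q$ we use the entropy argument for *locally stationary distributions* of Liu et al. [14].
- Section 3.2 uses the convex envelope of rank plus squared distance, due to Larsson and Olsson [15]. Its reweighting is in the spirit of Lewis's change of density [23].
- Section 3.3 uses an update modeled on Wynn's design algorithm [17], and a relaxation related to that of Lerman et al. [16].

Bad local optima for the related $A$-optimal design problem appear in [18].

## 2 Preliminaries

Write $a_j=A_{:j}$, write $|\cdot|$ for Euclidean norms, and write $\mathbf e_j$ for coordinate vectors. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$.

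For $q<\infty$, call $\|\cdot\|$ an *$L_q$-norm* if $\|x\|^q=\int|\varphi^\top x|^q\,d\sigma(\varphi)$ for a finite measure $\sigma$ on the sphere. Both $\ell_q$ and the Euclidean norm are examples. The algorithms are given the target ratio
$$\alpha=\begin{cases}(k+1)^{\max\{1/q,\,1-1/q\}}&\text{for an }L_q\text{-norm},\\ k+1&\text{for a general norm.}\end{cases}$$

**Model.** We count real arithmetic operations, and allow exact powers, sampling, and singular value decompositions at their usual costs. On input $x$, an oracle returns $\|x\|$ and a *norming functional*: a vector $\varphi$ of dual norm at most $1$ with $\varphi^\top x=\|x\|$. For $\ell_p$ this takes $O(n)$ time.

We assume $|x|\le\|x\|\le\kappa|x|$. After scaling, $\kappa\le\sqrt n$ for $\ell_p$. In general, a polynomial-time change of coordinates gives $\kappa\le\mathrm{poly}(n)$ [19, Section 4.6].

If $\mathrm{OPT}=0$, Gaussian elimination solves the problem. Otherwise we are given $\Delta\ge\max\{2,\|A\|_{(q)}/\mathrm{OPT}\}$. For integer entries bounded by $M$ one can take $\Delta=\kappa(ndM)^{O(k)}$, because a nonsingular integer submatrix of order $k+1$ has least singular value at least $((k+1)M)^{-k}$.

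**Wedge products.** For $z_1,\dots,z_d\in\mathbb R^m$ and $S\subseteq[d]$, let $z_S$ be the wedge product of the $z_i$, $i\in S$, in increasing order. Thus $|z_S|$ is the volume they span. Throughout, $S$ has size $k$ and $T$ has size $k+1$. For $i\in T$, let $\epsilon(T,i)=\pm1$ be the sign with $z_T=\epsilon(T,i)\,z_i\wedge z_{T-i}$. For a family $\omega$ of Euclidean vectors, $\|\omega\|_q$ is the $\ell_q$ norm of their lengths.

We use three standard facts.

**(F1)** [19] A *cut* at a point is a halfspace that contains a given convex set and has the point on its boundary. If the set lies in a known ball of radius $r_1$ in $\mathbb R^N$ and contains a ball of radius $r_0$, the ellipsoid method can receive at most $O(N^2\log(2r_1/r_0))$ cuts. We stop it and report failure if this number is exceeded.

**(F2)** A set $S$ with probability proportional to $|z_S|^2$ can be sampled in polynomial time [3]. Greedily choosing the vector farthest from the current span gives volume at least $1/k!$ times the maximum [20].

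**(F3)** [21, Theorems 4.4.1 and 5.1.2] Consider a bilinear map on finite families of complex Euclidean vectors. Suppose its norm is at most $K_2$ when all three spaces carry $\|\cdot\|_2$, and at most $K_\infty$ when they carry $\|\cdot\|_\infty$. Then for $q\ge2$ its norm with respect to $\|\cdot\|_q$ is at most $K_2^{2/q}K_\infty^{1-2/q}$.

## 3 Local Search Algorithms for the CSS Problem

We first explain why our swaps do not follow the objective. Proofs of this proposition and of all lemmas are in Appendix A.1.

**Proposition 3.1.** *For every $k\ge2$ and $K>0$, there are a full-rank $A\in\mathbb R^{(k+1)\times2k}$ and a set $S$ of $k$ columns with the following properties. The Frobenius error of $S$ is at least $K$ times that of the best $k$ columns. Every swap of between $1$ and $k-1$ columns strictly increases the error.*

In particular, the one-step improvement asserted in [1, Lemma 3.8] does not hold for all current solutions. We use no result of [1].

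In Sections 3.2 and 3.3, the goal is to find $k$ columns with error $O(\alpha)$ when $\mathrm{OPT}\le1/2$ and $\|A\|_{(q)}\le\Delta$. Section 3.4 removes this normalization.

### 3.1 A Volume Inequality

A convex relaxation does not produce a projection with a $k$-dimensional kernel. It produces a matrix $0\preceq P\preceq I$ with $\operatorname{tr}(I-P)$ about $k$. The next lemma shows that such a matrix still controls $(k+1)$-dimensional volumes, so it never has to be rounded to a projection.

Let $m\ge k+1$ and $P=\operatorname{diag}(p_1,\dots,p_m)$, where
$$0\le p_a\le1,\qquad\sum_a(1-p_a)\le k+\tfrac12.\tag{1}$$
Put $v=\sum_ap_a(1-p_a)$, $p(I)=\sum_{a\in I}p_a$, and $p_*=\min_{|I|=k+1}p(I)$. Let $\mathcal D$ multiply coordinate $I$ of $\bigwedge^{k+1}\mathbb R^m$ by $p(I)^{-1/2}$. For $y=(y_i)_{i\in[d]}$ in $\mathbb R^m$ and $\omega=(\omega_S)$ in $\bigwedge^k\mathbb R^m$, define
$$\mathcal B(y,\omega)_T=\mathcal D\sum_{i\in T}\epsilon(T,i)\,y_i\wedge\omega_{T-i}.$$

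**Lemma 3.2.** *Assume (1) and $q\ge2$. Then:*

1. *$p_*\ge\max\{1/2,v/2\}$.*
2. *For any $z_1,\dots,z_d$, we have $|z_T|\le p_*^{-1/2}\,|\mathcal B((Pz_i),(z_S))_T|$.*
3. *$\|\mathcal B(y,\omega)\|_q\le3(k+1)^{1-2/q}\|y\|_q\|\omega\|_q$.*
4. *For $f\in\mathbb R^d$, the family $(f\wedge\omega)_T=\sum_{i\in T}\epsilon(T,i)f_i\,\omega_{T-i}$ satisfies $\|f\wedge\omega\|_q\le(k+1)^{1-2/q}\|f\|_q\|\omega\|_q$.*

Part 4 is the inequality of [6], with vector-valued $\omega$.

### 3.2 The Case $2\le q<\infty$

The algorithm searches for a matrix $X$ close to $A$, together with Euclidean vectors $z_1,\dots,z_d$ that model the columns of $X$. It then selects columns by a random walk on the model.

**Algorithm 1** SwapWalk

*Input:* linearly independent vectors $z_1,\dots,z_d$.

1. Choose $S$ greedily as in (F2).
2. Repeat $N=\lceil8(q+1)d^{10}\rceil$ times:
   - Choose a uniformly random pair $\{i,j\}\subseteq[d]$.
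   - If exactly one of them is in $S$, replace $S$ by $S'=S\triangle\{i,j\}$ with probability $|z_{S'}|^q/(|z_S|^q+|z_{S'}|^q)$.

Parts 3 and 4 of Lemma 3.2 hold for every family $\omega$. We can therefore apply them to a family built from the current law of the walk, whether or not the walk has mixed.

**Lemma 3.3.** *There is a time at which the law $\nu$ of the set in Algorithm 1 gives mass at least $1/2$ to a collection $\mathcal G$ with the following property. Let $L_{T,i}$ be linear maps of norm at most $\beta$ from $\bigwedge^k\mathbb R^m$ to a normed space, and put $L_T(\omega)=\sum_{i\in T}L_{T,i}\omega_{T-i}$. Suppose that $(\sum_T\|L_T(\omega)\|^q)^{1/q}\le K\|\omega\|_q$ for all $\omega$. Then, with $z=(z_S)$,*
$$\Big(\sum_{S\in\mathcal G}\nu(S)\sum_{j\notin S}\frac{\|L_{S+j}(z)\|^q}{|z_S|^q}\Big)^{1/q}\le(k+1)^{1/q}K+k^{1-1/q}\beta.$$

**The relaxation.** A *weighting* is a triple $(W,\mu,t)$ with $W\succeq I/2$, $\mu_j\ge1/(2d)$ for $j\in[d]$, and $t\ge1/4$, such that
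$$x^\top Wx\le\|x\|^2\quad(x\in\mathbb R^n),\qquad\sum_j\mu_j\rho_j^2\le\|\rho\|_q^2\quad(\rho\in\mathbb R^d).$$
It defines the linear map $M_X=\sqrt t\,W^{1/2}X\operatorname{diag}(\mu)^{1/2}$, which satisfies $\|M_X\|_F^2\le t\|X\|_{(q)}^2$. For a matrix $M$ with singular values $\sigma_a$, let
$$F(M)=\sum_a\big(1-(1-\sigma_a)_+^2\big).$$
Let $\mathcal K$ be the set of matrices $X$ such that $\|A-X\|_{(q)}\le1$ and
$$F(M_X)+\|M_{A-X}\|_F^2\le k+t\quad\text{for every weighting.}\tag{2}$$

**Lemma 3.4.** *The left side of (2) is convex in $X$. The set $\mathcal K$ lies within Frobenius distance $\sqrt d$ of $A$. If $\mathrm{OPT}\le1/2$, it contains a Frobenius ball of radius $1/(10\kappa\sqrt n)$.*

**The model.** Given $X$ and a weighting, let $M_X=U\Sigma V^\top$ be a singular value decomposition retaining only the positive singular values. Define
$$p_a=(1-\sigma_a)_+,\quad\Lambda=\operatorname{diag}(p_a(1-p_a)),\quad v=\operatorname{tr}\Lambda,$$
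$$c_j=\mu_j^{-1/2}V^\top\mathbf e_j,\qquad h_j=c_j^\top\Lambda c_j,\qquad z_j=\Big(\big(\Lambda+\tfrac1{4\kappa^2}I\big)^{-1/2}\Sigma c_j,\ \tfrac1{4d}\mathbf e_j\Big).$$
Let $Z=[z_1,\dots,z_d]$. The second block makes its columns independent.

For $j\notin S$, let $\xi_j\in\mathbb R^d$ minimize $|Z\xi|$ among vectors supported on $S+j$ with $j$-th entry $1$. For $j\in S$, put $\xi_j=0$. Then $A\xi_j$ is $a_j$ minus a combination of the selected columns. Define
$$\operatorname{cost}(S)=\Big(\sum_j\big(\|(A-X)\xi_j\|+3|Z\xi_j|\big)^q\Big)^{1/q}.$$

We do not test membership in $\mathcal K$. A local search over weightings finds either a good set or a violated constraint. Put $b=n+\kappa^2+2d^2$ and $\eta=1/(16b^2)$.

**Algorithm 2** SelectOrCut

*Input:* a matrix $X$. *Output:* $k$ columns with their coefficients, or a cut for $\mathcal K$ at $X$.

1. If $\|A-X\|_{(q)}>1$, return a cut. Otherwise set $W=I$, $\mu=\mathbf 1/d$, $t=1/4$.
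2. Compute the model. If $F(M_X)>k+t$, return the cut given by a subgradient of (2).
3. If $t>1/2$ and $v<t$, set $t\leftarrow(1-\eta)t$ and go to step 2.
4. If $\|h\|_{q/2}>6t$, let $g\ge0$ be a norming functional of $h$ in $\ell_{q/2}$, and put $\mu'=(\mathbf 1/d+g)/2$. Set $\mu\leftarrow(\mu+\eta\mu')/(1+\eta)$ and $t\leftarrow(1+\eta)t$, and go to step 2.
5. Run Algorithm 1 repeatedly until it visits a set $S$ with $\operatorname{cost}(S)\le120\alpha$.
6. If $\|X\xi_j\|\le3|Z\xi_j|$ for all $j$, return $S$ and the coefficients given by the $\xi_j$.
7. Otherwise let $\varphi$ be a norming functional of a violating vector $X\xi_j$, and put $W'=(I+\varphi\varphi^\top)/2$. Set $W\leftarrow(W+\eta W')/(1+\eta)$ and $t\leftarrow(1+\eta)t$, and go to step 2.

**Lemma 3.5.** *Each update in steps 3, 4 and 7 produces a weighting and increases $F(M_X)-2t$ by at least $\eta/8$. Hence there are $O(k/\eta)$ updates.*

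**Lemma 3.6.** *Whenever step 5 is reached, each run of Algorithm 1 succeeds with probability at least $1/4$.*

### 3.3 The Case $1\le q\le2$

Let $s=q$ for an $L_q$-norm and $s=1$ for a general norm, so that $\alpha=(k+1)^{1/s}$. Put $\Psi=16\alpha$.

The algorithm maintains a *pool* $B$ of rescaled columns of $A$. A *fractional swap* multiplies the pool by $k/(k+1)$ and inserts one column, sampled according to a regularized residual. It performs at most $R=\lceil C_0k\log(k\kappa\Delta)\rceil$ swaps, where $C_0$ is a large absolute constant.

**Algorithm 3** FractionalLS

Start with an empty pool and repeat the following $R$ times.

1. For each $j$, find $c_j$ such that $r_j=\|a_j-Bc_j\|+\Psi|c_j|$ is at most twice its minimum possible value. Put $L=\|r\|_q$.
2. If $L\le50\Psi$, run the procedure of Lemma 3.7. Return its solution if it succeeds.
3. Sample $j$ with probability $(r_j/L)^q$ and put $u=(L/r_j)a_j$. If $\|u\|>4R\Delta$, report failure.
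4. Set $B\leftarrow[\frac k{k+1}B,\ u]$.

**Lemma 3.7.** *Suppose $B$ has $m$ columns, whose norms sum to $\beta$. There is a procedure that either fails or returns $k$ columns of $A$ with error at most $10L$. It does not fail if $B=B^*+E$ with $\operatorname{rank}B^*\le k$ and $\|E\|_{(s)}\le\Psi/2$. In expectation it uses $d\cdot\mathrm{poly}(m,\log(2+\beta))$ oracle calls and $n$ times as many operations.*

The rescaling in step 3 controls the expected noise of each inserted column, whatever the sampling distribution is. A large value of $L$ then forces the pool to gain volume inside the unknown optimal subspace.

**Lemma 3.8.** *If $\mathrm{OPT}\le1/2$ and $\|A\|_{(q)}\le\Delta$, Algorithm 3 returns a solution with probability at least $1/4$.*

### 3.4 The Approximation Guarantee

**Theorem 3.9.** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. For every norm, every $q\in[1,\infty]$ and every $A\in\mathbb R^{n\times d}$, with probability at least $0.99$ it returns a set $S$ of exactly $k$ columns and a matrix $Y$ such that*
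$$\|A-A_SY\|_{(q)}\le C\alpha\cdot\mathrm{OPT}.$$
*Its expected running time is $\mathrm{poly}(n,d,\kappa,\log\Delta)$. For $q\le2$, it uses an expected $nd\cdot\mathrm{poly}(k,\log(\kappa\Delta))$ operations and $d\cdot\mathrm{poly}(k,\log(\kappa\Delta))$ oracle calls.*

*Proof.* If $q>q_0=\max\{2,\log_2d\}$, replace $q$ by $q_0$ and treat the norm as general. This changes $\|\cdot\|_{(q)}$ by a factor of at most $2$. It also changes $\alpha$ by a factor of at most $2$, since $k+1\le d\le2^q$. So assume $q\le q_0$.

Try each scaling $\|A\|_{(q)}=2^{i-1}$ with $0\le i\le\log_2\Delta$. One of them has $1/4<\mathrm{OPT}\le1/2$. Every solution comes with its coefficients, so we can evaluate it and keep the best. It suffices to find error $O(\alpha)$ at that scaling.

For $q\le2$, run Algorithm 3 seventeen times. By Lemma 3.8, some run returns a solution with probability at least $1-(3/4)^{17}>0.99$. Its error is at most $500\Psi$ by Lemma 3.7.

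For $q>2$, run the ellipsoid method for $\mathcal K$, calling Algorithm 2 at each center. Each call terminates almost surely by Lemmas 3.5 and 3.6. By Lemma 3.4 and (F1), some call returns a set $S$. The test in step 6 gives
$$\|A\xi_j\|\le\|(A-X)\xi_j\|+3|Z\xi_j|\quad\text{for all }j.$$
Hence the error is at most $\operatorname{cost}(S)\le120\alpha$.

**Running Time Analysis.** There are $O(\log\Delta)$ scalings. For $q>2$, each uses $O(n^2d^2\log(nd\kappa))$ calls of Algorithm 2. Each call makes $O(kb^2)$ updates, and each update needs one decomposition and at most four runs of Algorithm 1 in expectation.

For $q\le2$, the pool has $m\le R$ columns, whose norms sum to $\beta\le4R^2\Delta$. The function $c\mapsto\|a_j-Bc\|+\Psi|c|$ is convex and $(\beta+\Psi)$-Lipschitz. Its minimizer has length at most $\|a_j\|/\Psi$, and its minimum is at least $\|a_j\|\min\{1,\Psi/\beta\}$. The ellipsoid method therefore finds $c_j$ in $O(m^2\log(2+\beta))$ iterations. Each costs one oracle call and $O(nm+m^2)$ operations. Adding the cost in Lemma 3.7 gives the stated bound. ∎

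## 4 Conclusion

The ratios of [5, 6], previously obtained by exhaustive search, can be reached in polynomial time up to an absolute constant and without extra columns. This is optimal for entrywise $\ell_p$ with $p\ge2$. For $p<2$ we do not claim that $k^{1/p}$ is the best possible ratio. The results are theoretical: the constants and polynomial degrees are large, and we report no experiments. A nearly linear running time for $q>2$ remains open.

## References

[1] Y. Zou, Z. Huang, J. Xu, J. Wang, and Q. Feng. Linear time approximation algorithm for column subset selection with local search. *NeurIPS*, 2024.

[2] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[3] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.

[4] A. Cortinovis and D. Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv:2412.13992.

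[5] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. *ICML*, 2017.

[6] C. Dan, H. Wang, H. Zhang, Y. Zhou, and P. Ravikumar. Optimal analysis of subset-selection based $\ell_p$ low-rank approximation. *NeurIPS*, 2019.

[7] Z. Song, D. Woodruff, and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. *STOC*, 2017.

[8] A. Mahankali and D. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. *SODA*, 2021.

[9] D. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. *STOC*, 2023.

[10] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

[11] P. Anderson, A. Bakshi, and S. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699.

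[12] A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. *STOC*, 2007.

[13] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II. *STOC*, 2019.

[14] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

[15] V. Larsson and C. Olsson. Convex low rank approximation. *International Journal of Computer Vision*, 2016.

[16] G. Lerman, M. McCoy, J. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 2015.

[17] H. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 1970.

[18] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

[19] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

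[20] A. Çivril and M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, 2009.

[21] J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.

[22] A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 1995.

[23] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

## A Appendix

### A.1 Missing Proofs

**Proof of Proposition 3.1.** Let $\theta=1/(2k)$ and $u_i=(1-\theta)\mathbf 1/k+\theta\mathbf e_i\in\mathbb R^k$. The columns of $A$ are $(\mathbf e_i,0)$ and $\varepsilon(u_i,1)$ for $i\in[k]$. The first $k$ columns have squared error $k\varepsilon^2$. The last $k$ columns form $S$. They span the hyperplane with normal $(\mathbf 1,-1)$, so their squared error is $k/(k+1)$. The ratio is unbounded as $\varepsilon\to0$.

After a swap of between $1$ and $k-1$ columns, the set contains some $(\mathbf e_l,0)$ and some $\varepsilon(u_i,1)$. Let $(w,w_0)$ be a unit vector orthogonal to its span. Then $w_l=0$, $w_0=-w^\top u_i$, and $w\ne0$. We have $|u_i|^2\le1/k+\theta^2$, and every entry of $u_i$ exceeds $\theta$. Hence
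$$w_0^2\le|w|^2\big(|u_i|^2-(u_i)_l^2\big)<|w|^2/k.$$
The first $k$ columns alone therefore contribute squared error at least $|w|^2>k/(k+1)$. ∎

**Proof of Lemma 3.2.** Put $x_a=1-p_a$.

*Part 1.* For $|I|=k+1$, condition (1) gives $p(I)=k+1-\sum_{a\in I}x_a\ge\frac12+\sum_{a\notin I}x_a$. Consequently $v\le p(I)+\sum_{a\notin I}x_a\le2p(I)$.

*Part 2.* The sum $\sum_i\epsilon(T,i)Pz_i\wedge z_{T-i}$ is the derivative at $\tau=0$ of $\bigwedge_{i\in T}(z_i+\tau Pz_i)$. Its coordinate $I$ is thus $p(I)(z_T)_I$. After applying $\mathcal D$, that coordinate is $p(I)^{1/2}(z_T)_I$.

*Parts 3 and 4.* We prove the endpoint bounds over the complex numbers and apply (F3). We use that wedging with a vector $f$ has operator norm at most $|f|$ on the exterior algebra.

For $q=\infty$, the triangle inequality gives the constants $\sqrt2(k+1)$ in part 3 and $k+1$ in part 4.

Now let $q=2$. For $J\subseteq[m]$ of size $k$, let $\omega^J\in\bigwedge^k\mathbb C^d$ collect the $J$-th coordinates of the $\omega_S$. Summing $|f\wedge\omega^J|^2\le|f|^2|\omega^J|^2$ over $J$ gives the constant $1$ in part 4.

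For part 3, let $y^a\in\mathbb C^d$ collect the $a$-th coordinates of the $y_i$. Put $f_a=|y^a|$ and $g_J=|\omega^J|$. As a vector indexed by $T$, coordinate $I$ of $\mathcal B(y,\omega)$ equals $p(I)^{-1/2}\sum_{a\in I}\pm\,y^a\wedge\omega^{I-a}$. Therefore
$$\|\mathcal B(y,\omega)\|_2^2\le\sum_I\frac1{p(I)}\Big(\sum_{a\in I}(p_a+x_a)f_ag_{I-a}\Big)^2.$$
We treat the terms $p_a$ and $x_a$ separately. By Cauchy–Schwarz,
$$\sum_I\frac1{p(I)}\Big(\sum_{a\in I}p_af_ag_{I-a}\Big)^2\le\sum_I\sum_{a\in I}f_a^2g_{I-a}^2\le|f|^2|g|^2,$$
$$\sum_I\frac1{p(I)}\Big(\sum_{a\in I}x_af_ag_{I-a}\Big)^2\le|f|^2\sum_Jg_J^2\sum_{a\notin J}\frac{x_a}{p(J+a)}\le2|f|^2|g|^2.$$
The last step uses $\sum_{a\notin J}x_a\le p(J)+\frac12$ and $p(J+a)\ge\max\{p(J),\frac12\}$. By Minkowski's inequality, the constant for $q=2$ is at most $1+\sqrt2<3$. ∎

**Proof of Lemma 3.3.** Let $\pi(S)\propto|z_S|^q$, and let $Q_{ij}$ be the transition kernel given the pair $\{i,j\}$. This kernel resamples from $\pi$ within the blocks of a partition. The chain rule for relative entropy gives
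$$D(\nu\|\pi)=D(\nu Q_{ij}\|\pi)+D(\nu\|\nu Q_{ij}).$$
By convexity, one step decreases $D(\nu\|\pi)$ by at least the average of $D(\nu\|\nu Q_{ij})$ over pairs. By (F2), the initial relative entropy is at most $k\ln d+q\ln k!\le(q+1)d^2$. So at some time this average is at most $(q+1)d^2/N$. Let $\nu$ be the law at that time.

For sets $S,S'$ differing by one swap, put
$$\delta(S,S')=\frac{|\nu(S)\pi(S')-\nu(S')\pi(S)|}{\pi(S)+\pi(S')}.$$
Summing over ordered pairs of such neighbors, Pinsker's and Jensen's inequalities give
$$\sum_{S,S'}\delta(S,S')=\sum_{\{i,j\}}\|\nu-\nu Q_{ij}\|_1\le\frac{d^2}2\sqrt{\frac{2(q+1)d^2}N}\le\frac1{4d^2}.\tag{3}$$

Let $\mathcal G$ consist of the sets $S$ with $\pi(S)+\pi(S')\le4d^2\pi(S)$ for all neighbors $S'$. Each $S\notin\mathcal G$ has a neighbor with
$$\nu(S)\le\delta(S,S')+\frac{\nu(S)+\nu(S')}{4d^2}.$$
Every set has at most $d^2/4$ neighbors, so summing shows $\nu(\mathcal G)\ge1/2$.

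Put $\chi_S=\nu(S)^{1/q}/|z_S|$ and $\omega_S=\chi_Sz_S$, so that $\|\omega\|_q=1$. For $S\in\mathcal G$ and a neighbor $S'$, the inequality $|x^{1/q}-y^{1/q}|^q\le|x-y|$ gives
$$|(\chi_S-\chi_{S'})z_{S'}|^q\le\Big|\nu(S)\frac{\pi(S')}{\pi(S)}-\nu(S')\Big|\le4d^2\delta(S,S').\tag{4}$$
For $T=S+j$, linearity gives
$$\chi_SL_T(z)=L_T(\omega)+\sum_{i\in S}L_{T,i}\big((\chi_S-\chi_{T-i})z_{T-i}\big).$$
Take the $\ell_q$ norm over pairs $(S,j)$ with $S\in\mathcal G$ and $j\notin S$. Each $T$ occurs at most $k+1$ times, so the first term contributes at most $(k+1)^{1/q}K$. By Hölder's inequality, (3) and (4), the second contributes at most $k^{1-1/q}\beta$. ∎

**Proof of Lemma 3.4.** We have $F(M)+\|M\|_F^2=\sum_a\psi(\sigma_a)$, where $\psi(x)=2|x|$ for $|x|\le1$ and $\psi(x)=1+x^2$ otherwise. Since $\psi$ is even and convex, this is a convex function of $M$, with subgradient $2U\operatorname{diag}(\max\{\sigma_a,1\})V^\top$ [22]. The left side of (2) differs from its value at $M_X$ by an affine function of $X$.

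The outer radius follows from $\|E\|_F\le\sqrt d\,\|E\|_{(q)}$.

Let $X^*$ be an optimal matrix of rank at most $k$, and suppose $\|X-X^*\|_F\le1/(10\kappa\sqrt n)$. Then $\|X-X^*\|_{(q)}\le1/(10\sqrt n)$ and $\|A-X\|_{(q)}\le0.6$. By the Eckart–Young theorem and $\sqrt t\le2t$,
$$F(M_X)\le k+2\sum_{a>k}\sigma_a(M_X)\le k+2\sqrt n\,\|M_{X-X^*}\|_F\le k+0.4t.$$
Also $\|M_{A-X}\|_F^2\le0.36t$. Thus (2) holds. ∎

**Proof of Lemma 3.5.** The new $W$ and $\mu$ are convex combinations of admissible choices, and $t$ stays at least $1/4$. So the result is a weighting.

Write $M=M_X$. We claim that for symmetric $\Gamma$ with $\|\Gamma\|_F\le b$,
$$F\big((I+\eta\Gamma)^{1/2}M\big)\ge F(M)+\eta\operatorname{tr}(\Gamma U\Lambda U^\top)-\eta/8.\tag{5}$$
Let $\hat M=U\operatorname{diag}(1-p_a)V^\top$ and $\Theta=(I+\eta\Gamma)^{1/2}-I$. The matrix $\hat M$ is $M$ times a contraction, and $F$ is nondecreasing in the singular values. Hence the left side of (5) is at least $F(\hat M+\Theta\hat M)$.

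Every matrix $M'$ satisfies $F(M')\ge2\langle UV^\top,M'\rangle-\|M'\|_F^2$, because $1-(1-\sigma)_+^2\ge2\sigma-\sigma^2$ and $UV^\top$ is a contraction. At $M'=\hat M$ the right side equals $F(M)$. Expanding it at $\hat M+\Theta\hat M$ gives
$$F(\hat M+\Theta\hat M)\ge F(M)+2\operatorname{tr}(\Theta U\Lambda U^\top)-\|\Theta\|_F^2.$$
For $|x|\le1$ we have $|\sqrt{1+x}-1|\le|x|$ and $|\sqrt{1+x}-1-x/2|\le x^2/2$. Since $0\preceq\Lambda\preceq I$ and $2\eta^2b^2=\eta/8$, claim (5) follows. It also holds for multiplication on the right, with $V$ in place of $U$.

*Step 3.* Take $\Gamma=-I$. The potential changes by at least $-\eta v+2\eta t-\eta/8\ge\eta t-\eta/8$.

*Step 4.* Take $\Gamma=\operatorname{diag}(\mu'_j/\mu_j)$ on the right. Its entries are at most $2d$, and
$$\operatorname{tr}(\Gamma V\Lambda V^\top)=\sum_j\mu'_jh_j\ge\|h\|_{q/2}/2>3t.$$
The potential changes by at least $3\eta t-2\eta t-\eta/8$.

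*Step 7.* Put $w=U^\top W^{-1/2}\varphi$. Since $|\varphi|\le\kappa$, we have $|w|^2\le2\kappa^2$. The identity $X=t^{-1/2}W^{-1/2}U\Sigma[c_1,\dots,c_d]$ and Cauchy–Schwarz give
$$\|X\xi_j\|^2=(\varphi^\top X\xi_j)^2\le t^{-1}\big(w^\top\Lambda w+\tfrac12\big)|Z\xi_j|^2.$$
The test in step 6 failed, so $w^\top\Lambda w>9t-\frac12>6t$.

Take $\Gamma=W^{-1/2}W'W^{-1/2}$, which has $\|\Gamma\|_F\le\operatorname{tr}\Gamma\le n+\kappa^2$. The updated matrix has the same singular values as $(I+\eta\Gamma)^{1/2}M$. Moreover $\operatorname{tr}(\Gamma U\Lambda U^\top)\ge w^\top\Lambda w/2>3t$. The change is again at least $\eta t-\eta/8$.

In each case $t\ge1/4$ gives a gain of at least $\eta/8$. The potential starts at $-1/2$ or more, and it is at most $k$ whenever step 2 returns no cut. ∎

**Proof of Lemma 3.6.** Let $P$ be diagonal, with entries $p_a$ on the first block of coordinates of the $z_j$ and $1$ on the second. At step 5, either $t\le1/2$ or $v\ge t$. Thus
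$$\operatorname{tr}(I-P)=F(M_X)-v\le k+t-v\le k+\tfrac12.$$
So (1) holds, and Lemma 3.2(1) gives $p_*\ge t/2$. We apply Lemma 3.3 to each of the two terms in $\operatorname{cost}(S)$.

*The model term.* Whenever $p_a>0$ we have $\sigma_a=1-p_a$. Hence the first block of $Pz_j$ has squared length at most $h_j$. Since step 4 was passed,
$$\|(Pz_j)_j\|_q\le\sqrt{6t}+\tfrac14\le3\sqrt t.$$
Put $y_j=\sqrt{2/t}\,Pz_j$ and $L_T(\omega)=\mathcal B(y,\omega)_T$. Then $\|y\|_q\le3\sqrt2$. By Lemma 3.2, we may take $\beta=6$ and $K=13(k+1)^{1-2/q}$, and
$$|Z\xi_j|=\frac{|z_{S+j}|}{|z_S|}\le\frac{|L_{S+j}(z)|}{|z_S|}.$$
The bound in Lemma 3.3 is at most $19(k+1)^{1-1/q}\le19\alpha$.

*The noise term.* Put $E=A-X$, so $\|E\|_{(q)}\le1$. Let $L_T(\omega)$ be the operator
$$u\longmapsto\sum_{i\in T}\epsilon(T,i)\langle\omega_{T-i},u\rangle E_{:i}$$
from $\bigwedge^k\mathbb R^m$ to $(\mathbb R^n,\|\cdot\|)$, with the operator norm. We may take $\beta=1$. For $T=S+j$ and $i\in T$, Cramer's rule for the Gram matrix gives
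$$(\xi_j)_i=\epsilon(T,j)\,\epsilon(T,i)\,\frac{\langle z_{T-i},z_S\rangle}{|z_S|^2}.$$
Hence $\|E\xi_j\|\le\|L_T(z)\|/|z_S|$.

For a general norm, the triangle and Hölder inequalities give
$$\|L_T(\omega)\|^q\le(k+1)^{q-1}\sum_{i\in T}\|E_{:i}\|^q|\omega_{T-i}|^q,$$
so we may take $K=(k+1)^{1-1/q}$. For an $L_q$-norm,
$$\|L_T(\omega)\|^q\le\int|(E^\top\varphi\wedge\omega)_T|^q\,d\sigma(\varphi),\qquad\int\|E^\top\varphi\|_q^q\,d\sigma(\varphi)\le1,$$
so Lemma 3.2(4) allows $K=(k+1)^{1-2/q}$. In both cases the bound in Lemma 3.3 is at most $2\alpha$.

By Minkowski's inequality, $\sum_{S\in\mathcal G}\nu(S)\operatorname{cost}(S)^q\le(60\alpha)^q$. By Markov's inequality, the sets in $\mathcal G$ of cost above $120\alpha$ have mass at most $2^{-q}\le1/4$. The other sets in $\mathcal G$ have mass at least $1/4$. ∎

**Proof of Lemma 3.7.** Pool columns are multiples of columns of $A$, and a set with fewer than $k$ distinct columns can be padded. If $m\le k$, return the whole pool, with error at most $L$.

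Otherwise, run the ellipsoid method on the convex set of pairs $(P,H)$ of symmetric $m\times m$ matrices satisfying
$$0\prec P\preceq I,\quad\operatorname{tr}(I-P)\le k,\quad H\succ0,\quad\operatorname{tr}H\le\Psi^2,\tag{6}$$
$$\|BPx\|^2\le x^\top Hx\quad\text{for all }x.\tag{7}$$

*Processing a center.* A violation of (6) gives a cut. Otherwise put $G=P^{-1}HP^{-1}$, and let $z_1,\dots,z_m$ be the columns of $Z=G^{1/2}$. Write $\mathsf e_l$ for the $l$-th elementary symmetric polynomial of the eigenvalues $g_a$ of $G$. Then $\sum_S|z_S|^2=\mathsf e_k$ and $\sum_T|z_T|^2=\mathsf e_{k+1}$. Lemma 3.2, with $q=2$ and in an eigenbasis of $P$, gives
$$\mathsf e_{k+1}\le18\|PZ\|_F^2\,\mathsf e_k=18\operatorname{tr}(H)\,\mathsf e_k\le18\Psi^2\,\mathsf e_k.$$
The matrix $\sum_Sz_Sz_S^\top$ is the $k$-th exterior power of $G$. So for any vector $c$, with coordinates $c_a$ in an eigenbasis of $G$,
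$$\sum_S|z_S\wedge Zc|^2=\sum_{|I|=k+1}\Big(\prod_{a\in I}g_a\Big)\sum_{a\in I}c_a^2\le\mathsf e_{k+1}|c|^2.$$

Sample $S\subseteq[m]$ with probability proportional to $|z_S|^2$. Let $\xi_j$ minimize $|Z\xi|$ subject to $\xi-c_j$ being supported on $S$. Then $|Z\xi_j|=|z_S\wedge Zc_j|/|z_S|$, so $\mathbb E|Z\xi_j|^2\le18\Psi^2|c_j|^2\le18r_j^2$. Since $q\le2$, Jensen's and Markov's inequalities give $\sum_j|Z\xi_j|^q\le(9L)^q$ with probability at least $1/2$. Resample until this holds.

If $\|B\xi_j\|\le|Z\xi_j|$ for all $j$, return $S$ and approximate $a_j$ by $B(c_j-\xi_j)$. The error is at most $L+9L$. Otherwise some $x=P^{-1}\xi_j$ violates (7), which gives a cut.

*A dominating quadratic form.* Suppose $B=B^*+E$ as in the statement. We construct $H^*\succeq0$ with $\|Ex\|^2\le x^\top H^*x$ and $\operatorname{tr}H^*\le\|E\|_{(s)}^2\le\Psi^2/4$. This is a standard domination argument of Pietsch type.

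For a general norm, put $\rho_i=\|E_{:i}\|$ and $H^*=(\sum_i\rho_i)\operatorname{diag}(\rho)$, and use Cauchy–Schwarz.

For an $L_q$-norm, put $y=E^\top\varphi$ and $J=\int|y|^q\,d\sigma$. Since $q\le2$, we have $J\le\|E\|_{(q)}^q$. Take
$$H^*=J^{2/q-1}\int_{y\ne0}|y|^{q-2}yy^\top\,d\sigma.$$
Hölder's inequality gives the domination, and $\operatorname{tr}H^*=J^{2/q}$.

*A ball of feasible points.* Let $\Pi$ be an orthogonal projection of rank $m-k$ with $B^*\Pi=0$. Put $\theta=\min\{1/2,\Psi/(8\beta\sqrt m)\}$ and
$$P_0=(1-\theta)\Pi+\theta\Big(1-\frac k{2m}\Big)I,\qquad H_0=2\Pi H^*\Pi+\frac{\Psi^2}{4m}I.$$
Suppose $\|P-P_0\|_2\le\theta/(4m)$ and $\|H-H_0\|_2\le\Psi^2/(8m)$ in the spectral norm. The eigenvalues of $P_0$ lie in $[\theta/2,\,1-\theta k/(2m)]$, and $\operatorname{tr}(I-P_0)=k-\theta k/2$. Also $\operatorname{tr}H\le7\Psi^2/8$. Thus (6) holds. Since $\|P-\Pi\|_2\le2\theta$,
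$$\|BPx\|^2\le2\|E\Pi x\|^2+8\beta^2\theta^2|x|^2\le x^\top\Big(2\Pi H^*\Pi+\frac{\Psi^2}{8m}I\Big)x\le x^\top Hx.$$
So (7) holds as well. By (F1), a solution is returned within $\mathrm{poly}(m,\log(2+\beta))$ centers. Each center costs $d$ oracle calls and an expected $nd\cdot\mathrm{poly}(m)$ operations. ∎

**Proof of Lemma 3.8.** For the analysis, let the sampling continue for all $R$ rounds, ignoring returns and failures.

Fix an optimal subspace $\mathcal V$ of dimension at most $k$. Split each $a_j$ into a nearest point of $\mathcal V$ and a remainder. The remainder has norm at most $\|a_j\|$. Scaling these splittings gives $u_l=u_l^*+\zeta_l$ for the column inserted in round $l$, and $B_l=B_l^*+E_l$ for the pool after that round.

*Noise in the pool.* Conditionally on the past, the rescaling in step 3 gives
$$\mathbb E\|\zeta_l\|^q\le\mathrm{OPT}^q\le1,\qquad\mathbb E\|u_l\|^q\le\Delta^q.$$
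Put $\gamma=k/(k+1)$. Since $1\le s\le q$,
$$\mathbb E\|E_l\|_{(s)}^s\le\sum_{i\ge0}\gamma^{si}\le k+1.$$
Call round $l$ *quiet* if $\|E_{l-1}\|_{(s)}\le\Psi/2$ and $\|\zeta_l\|\le\Psi/2$. Each condition fails with probability at most $1/8$. Hence, with probability at least $1/2$, at least half of the rounds are quiet. With probability at least $3/4$, every $\|u_l\|$ is at most $4R\Delta$. Assume both events; this has probability at least $1/4$.

If a quiet round has $L\le50\Psi$, the algorithm returns a solution by Lemma 3.7. Suppose, for a contradiction, that $L>50\Psi$ in every quiet round.

*Growth of volume.* On $\mathcal V$, define
$$K_l=\kappa^{-2}I+B_l^*B_l^{*\top},\qquad\lambda_l^2=u_l^{*\top}K_{l-1}^{-1}u_l^*.$$
We have $K_l\succeq\gamma^2(K_{l-1}+u_l^*u_l^{*\top})$ and $\gamma^{2k}\ge e^{-2}$. Therefore
$$\ln\det K_l-\ln\det K_{l-1}\ge\ln(1+\lambda_l^2)-2.\tag{8}$$

The minimum-norm solution of $u_l^*=B_{l-1}^*c+w/\kappa$ has $|c|^2+|w|^2=\lambda_l^2$. Since $s\le2$, we have $\|E_{l-1}c\|\le\|E_{l-1}\|_{(s)}|c|$. By homogeneity and step 1, the minimum regularized residual of $u_l$ is at least $L/2$. In a quiet round this gives
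$$25\Psi<\|u_l-B_{l-1}c\|+\Psi|c|\le\frac\Psi2+\Big(\frac\Psi2+1+\Psi\Big)\lambda_l\le\frac\Psi2+2\Psi\lambda_l.$$
Hence $\lambda_l>12.25$ and $\ln(1+\lambda_l^2)>5$. Summing (8) over all rounds yields $\ln(\det K_R/\det K_0)\ge R/2$.

On the other hand, $|u_l^*|\le2\|u_l\|\le8R\Delta$ for all $l$. So
$$\ln(\det K_R/\det K_0)\le k\ln(1+64\kappa^2R^3\Delta^2)<R/2$$
when $C_0$ is large enough. This is a contradiction. ∎
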